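# Covering Lipschitz Functions and Sigmoidal Networks with One Bit per Cell

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the smallest size $N$ of a uniform $\epsilon$-cover of the functions on $[0,1]^d$ that are $k$-Lipschitz in the maximum norm. The same number governs the $k$-Lipschitz tanh networks with bounded weights and arbitrary width. Write $k/(2\epsilon)=q-1+\theta$, where $q\ge2$ is an integer and $0\le\theta<1$. If $\theta<1/(q+1)$, we show that $\log_2N$ equals $q^d$ up to a relative error exponentially small in $d$. This threshold is exact: from it onward, the relative excess is at least of order $d^{-1/2}$. We also show that $q^d\le\log_2N\le Cq^d\log_2(2/(1-\theta))$, with $C$ independent of the dimension and the accuracy.

## 1 Introduction

Sample sizes for function estimation are often derived from covering numbers, and in high dimension the constants in these numbers can matter as much as the exponents. Rao, Protopopescu and Qiao [13] treat tanh networks with bounded weights as Lipschitz functions. In their Lemma 3.3 they seek explicit constants for covering the class

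$$\mathcal F_k=\{f:[0,1]^d\to[-k,k]\;:\;|f(x)-f(y)|\le k\|x-y\|\},\qquad \|x\|=\max_i|x_i|.$$

Let $H=\log_2N_\infty(\epsilon,\mathcal F_k)$, where $N_\infty$ is the least number of closed uniform $\epsilon$-balls that cover the class. Their estimate is

$$H\le\frac k\epsilon\left[\left(\frac k\epsilon-1\right)^{d-1}+1\right]+\log_2\frac{2k}\epsilon.\tag{1.1}$$

This amounts to about one bit for each cell of a grid. We ask whether one bit per cell is the true price, and if so, for which grid. Throughout, $0<\epsilon\le k/2$ and

$$r=\frac k{2\epsilon},\qquad q=\lfloor r\rfloor+1,\qquad\theta=r-\lfloor r\rfloor .$$

The answer depends on the fractional part $\theta$.

(a) **Leading Term:** If $\theta<1/(q+1)$, then $H=q^d(1+e^{-\Omega(d)})$ as $d\to\infty$. In particular, $H\sim(k/2\epsilon+1)^d$ whenever $k/2\epsilon$ is an integer.

(b) **Sharp Threshold:** If $\theta\ge1/(q+1)$, then $H\ge q^d(1+\Omega(d^{-1/2}))$. If $\theta\ge(q-1)/(2q-1)$, the relative excess does not tend to zero.

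(c) **Uniform Estimate:** For all $d$ and $\epsilon$, we have $q^d\le H\le Cq^d\log_2(2/(1-\theta))$ with an absolute constant $C$. Some dependence on $\theta$ is necessary. For each fixed $d$ and all small $\epsilon$, we have $(k/2\epsilon)^d\le H\le7(k/2\epsilon)^d$.

Thus, for small $\epsilon$, the right side of (1.1) exceeds the truth by a factor of at least $2^d/7$. It can also be too small: at $\epsilon=k/2$ it equals 6, whereas $H\ge2^d$. We do not use (1.1).

Our results relate to earlier work as follows.

(i) Kolmogorov and Tikhomirov [6] found the order $\epsilon^{-d}$ for fixed $d$, and the asymptotic value $H\sim k/\epsilon$ for $d=1$. The standard multivariate bounds (see also von Luxburg and Bousquet [10]) use nets of different radii in the upper and lower estimates, which leaves a gap exponential in $d$.

(ii) Their rounding method can be tuned. Rounding at the centers of $q^d$ cells costs $O(\log(q/(1-\theta)))$ bits per cell. Slightly smaller cells give $O(q^d\log 2d)$ bits as $\epsilon\to0$. The base $q$ is therefore elementary. What we add is the leading constant, the threshold, and the removal of $\log q$ and $\log d$. We know of no earlier determination of the leading constant in high dimension.

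(iii) The number $q^d$ is the fat-shattering dimension of $\mathcal F_k$ for a gap of $2\epsilon$. Long [8] and Aiyer *et al.* [1] bound covers of general classes near this optimal scale. The bound in [1] contains the squared logarithm of the number of domain points, which is essentially necessary in general and would cost a factor of order $d^2$ or more here. Bizeul and Klartag [3] study the high-dimensional entropy of Lipschitz functions in $L^2$, which is a different problem.

Several of our tools are borrowed. Using a short preliminary description followed by one bit per cell follows the pattern of Kleitman's count of monotone Boolean functions [5]. The passage from fractional covers to covers is classical (see Lovász [9]). The bounded total influence of Lipschitz functions for the maximum norm was exploited by Austin [2].

Section 2 fixes the normalization. Section 3 constructs the covers and the separated families, and relates them to networks. Section 4 proves (a)–(c) and applies them to function estimation.

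## 2 Preliminaries

Replacing $f(x)$ by $f(x/r)/(2\epsilon)$ turns $\mathcal F_k$ into the class $\mathcal L_d$ of 1-Lipschitz functions $[0,r]^d\to[-r,r]$, to be covered at radius $1/2$. Put

$$c=\frac rq=1-\frac{1-\theta}q<1,\qquad s=\frac r{q-1}\ge1.$$

The *cells* are the $q^d$ products of the intervals $I_m=[mc,(m+1)c]$, $0\le m<q$.

If $S\subseteq\mathcal L_d$ has diameter at most 1, then the pointwise midrange $(\sup S+\inf S)/2$ belongs to $\mathcal L_d$ and is within $1/2$ of every member of $S$. Hence it does not matter whether the centers are required to lie in the class. For an upper bound on $H$, it suffices to give each $f$ a description that confines every value $f(x)$ to an interval of length 1.

For lower bounds we use McShane's theorem [11]: a 1-Lipschitz real function on a subset of a metric space has a 1-Lipschitz extension to the whole space. By truncation, the extension can be kept in any closed interval containing the original values.

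Call a sequence $f_1,\dots,f_M$ of partially defined functions *separated* if, for all $i<j$, there is a point of their common domain where either $f_j-f_i\ge1$ or $f_i-f_j>1$.

**Lemma 2.1** *Let $S_1,\dots,S_t$ be separated sequences on $[0,r]^d$, where functions from different sequences have disjoint domains. Suppose that every union of one function from each sequence is 1-Lipschitz with values in $[0,r]$. Then $H\ge\sum_i\log_2|S_i|$. In particular, $H\ge q^d$.*

**Proof:** In lexicographic order, the unions form a separated sequence $F_1,F_2,\dots$. Extend them to $[0,r]^d$ with values in $[0,r]$. For small $\tau>0$, the functions $F_j-1+j\tau$ lie in $\mathcal L_d$ and have pairwise distances greater than 1. No ball of radius $1/2$ contains two of them. For the last claim, place the sequence of values $0,1$ at each point of $\{0,\dots,q-1\}^d$. □

## 3 Covering Properties of Lipschitz Functions

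We give two ways of describing a function, then two separated sequences, and finally the connection with networks.

### 3.1 One Bit per Cell

A function varies by at most $c$ on a cell. One bit therefore suffices for the cell once its values are known to lie in an interval of length $2-c$. Such intervals can be obtained from a family of sets that covers *pairs* of points.

**Lemma 3.1** *Let $P_1,\dots,P_M\subseteq[0,r]^d$ have diameter at most $c$, and let $\eta>0$. Let $\mathcal D$ and $\mathcal E$ be finite families of nonempty subsets of $[0,r]^d$ such that:*

*(a) the members of $\mathcal D$ have diameter at most $2-c-\eta$, and any two points of the same $P_i$, equal or not, lie in a common member;*

*(b) the members of $\mathcal E$ have diameter at most $1-\eta$ and cover the complement of $\bigcup_iP_i$.*

*Then $H\le M+(|\mathcal D|+|\mathcal E|)\log_2(2r/\eta+2)$.*

**Proof:** For every $D\in\mathcal D\cup\mathcal E$, record $\ell_D=\eta\lfloor\eta^{-1}\inf_Df\rfloor$. This number has at most $2r/\eta+2$ possible values. On $D\in\mathcal E$ we have $\ell_D\le f\le\ell_D+1$, as required.

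For a nonempty $P=P_i$, the recorded numbers determine

$$t=\min_{x\in P}\ \max\{\ell_D:x\in D\in\mathcal D\}.$$

Clearly $f\ge t$ on $P$. Let $x$ attain the minimum. Given $y\in P$, choose $D\in\mathcal D$ containing $x$ and $y$. Then $f(y)\le\ell_D+2-c\le t+2-c$.

Now record one bit, telling whether $\sup_Pf\le t+1$. If so, $f(P)\subseteq[t,t+1]$. Otherwise $f(P)\subseteq[t+1-c,\,t+2-c]$, because $P$ has diameter at most $c$. □

Below the threshold, both families can be made exponentially smaller than the number of cells.

**Lemma 3.2** *Suppose that $\mu=1-(q+1)\theta>0$. The hypotheses of Lemma 3.1 can be met with $M=q^d$, $\eta=\mu/(4q^2)$ and*

$$|\mathcal D|,\ |\mathcal E|\le3d\ln(8q)\,q^de^{-d/(12q)}.$$

**Proof:** Put $\rho=q\eta=\mu/(4q)$, and define the *windows*

$$W_m=[m-\rho,\,m+\theta+\rho]\cap[0,r],\qquad0\le m<q.$$

Since $\rho\le(1-\theta)/(4q)$, the windows are disjoint. Moreover, $I_m$ meets no window other than $W_m$, because

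$$mc\ge m-1+\theta+\frac{1-\theta}q,\qquad(m+1)c\le m+1-\frac{1-\theta}q.$$

Call a point *regular* if at most $d/12$ of its coordinates lie outside the windows. Let $P_i$ be the set of regular points of the $i$th cell. Put $p=q^{-d}e^{d/(12q)}\le1$. We construct two random boxes, each with independent sides.

*The box for $\mathcal E$.* Let $h=1-\eta$. For $1\le j\le q-1$, consider the list of $q$ intervals

$$[mh,(m+1)h]\quad(0\le m<j),\qquad[r-(m+1)h,\,r-mh]\quad(0\le m<q-j).$$

The first group covers $[0,j-\rho]$, and the second covers $[j-1+\theta+\rho,\,r]$. So the list covers $[0,r]$, and it covers the gap between $W_{j-1}$ and $W_j$ twice.

To obtain a side, choose $j$ uniformly and then an entry of its list uniformly. Every point of $[0,r]$ is covered with probability at least $1/q$. A point outside the windows is covered with probability at least

$$\frac1q\left(1+\frac1{q-1}\right)\ge\frac{e^{1/q}}q.$$

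Thus the box has diameter $1-\eta$ and contains any given irregular point with probability at least $p$.

*The box for $\mathcal D$.* Take the convex hulls of $W_0\cup W_1$, $W_2\cup W_3$, and so on, leaving the last window alone if $q$ is odd. There are $\lceil q/2\rceil\le2q/3$ hulls. Since $2-c=1+\theta+4\rho$, their lengths are at most $1+\theta+2\rho\le2-c-\eta$. The intervals $I_m$ satisfy the same bound.

Let a side be a uniformly chosen $I_m$ with probability $1/2$, and a uniformly chosen hull otherwise. Consider two regular points $x,y$ of one cell. The $i$th side contains both $x_i$ and $y_i$ with probability at least $1/(2q)$. For at least $5d/6$ indices $i$, these two numbers lie in the same window, and then the probability is at least $1/(2q)+3/(4q)=5/(4q)$. Since $(5/4)^5/2>e^{1/4}$, the box contains $x$ and $y$ with probability at least

$$q^{-d}(5/4)^{5d/6}2^{-d/6}\ge q^{-d}e^{d/24}\ge p.$$

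*Sampling.* Each construction uses at most $2q$ different intervals. Their endpoints split $[0,r]$ into at most $8q$ points and open intervals, on each of which membership is constant. There are therefore at most $(8q)^{2d}$ types of points or pairs to cover. Take

$$T=\lfloor2d\ln(8q)/p\rfloor+1\le3d\ln(8q)/p$$

independent boxes of each kind. For either family, the probability of missing some type is at most $(8q)^{2d}e^{-pT}<1$. □

### 3.2 Shifted Grids

Lemma 3.2 is useful when $d$ is large compared with $q$. For the remaining cases, we use the fact that on a randomly shifted grid in dimension $j$, neighboring values differ by only $O(1/j)$ on average.

**Lemma 3.3** *Let $j\ge1$, $0<h\le1$ and $\eta,\zeta>0$. Let $B$ be binomial with parameters $j$ and $r/(r+h)$, and put*

$$\beta=E\,\frac1{\max(1,B)},\qquad m=1+\frac{\beta h}\eta.$$

*There is a family $\mathcal G$ of functions on $[0,r]^j$ with*

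$$\log_2|\mathcal G|\le\left(\frac rh+1\right)^j\log_2\bigl(e(2m+1)\bigr)+j\log_2\left(\frac{jh}\zeta+2j\right)+\log_2\left(\frac{2r}\eta+2\right)\tag{3.1}$$

*and the following property. For each $f\in\mathcal L_j$ there is $g\in\mathcal G$ such that, for every $x$, some $y\in[0,r]^j$ satisfies $\|x-y\|\le(h+\zeta)/2$ and $|g(x)-f(y)|\le\eta/2$.*

*Moreover, $\beta\le4/(j+1)$, and $\beta\to1/j$ as $r\to\infty$.*

**Proof:** Let $\pi$ be the coordinatewise projection onto $[0,r]^j$, and put $F=f\circ\pi$. This function is 1-Lipschitz on $\mathbb R^j$, so $\sum_i|\partial_iF|\le1$ almost everywhere.

Choose $u$ uniformly in $[-h/2,h/2)^j$, and independently choose a uniform ordering of the coordinates. The *nodes* are the points of $u+h\mathbb Z^j$ in $Y=[-h/2,r+h/2)^j$. Their expected number is $V=(r/h+1)^j$.

For $z\in Y$, let $J(z)=\{i:z_i\ge h/2\}$. The only node with empty $J(z)$ is $u$. Give every other node $z$ the parent $z^-=z-he_i$, where $i$ is the first element of $J(z)$ in the chosen ordering. This defines a tree with root $u$.

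If $i\in J(z)$, every point $y$ of the segment from $z-he_i$ to $z$ lies in $Y$ and satisfies $\max(1,|J(y)|)\le|J(z)|$. Integration along these segments gives

$$
\begin{aligned}
E\sum_{z\ne u}|F(z)-F(z^-)|
&=h^{-j}\sum_i\int_{\{z\in Y:\,i\in J(z)\}}\frac{|F(z)-F(z-he_i)|}{|J(z)|}\,dz\\
&\le h^{1-j}\int_Y\frac{\sum_i|\partial_iF(y)|}{\max(1,|J(y)|)}\,dy\ \le\ \beta hV.
\end{aligned}
$$

Label each node by an integer $\ell(z)$ nearest to $F(z)/\eta$, and let $t_z=\ell(z)-\ell(z^-)$. Then $|t_z|\le1+|F(z)-F(z^-)|/\eta$, so $E\sum|t_z|\le mV$. Hence, for some shift and ordering,

$$\Phi(t):=\sum_{z\ne u}\left(\log_2(2m+1)+\frac{|t_z|}m\log_2e\right)\le V\log_2\bigl(e(2m+1)\bigr)=:T.$$

Fix such a choice for $f$.

Divide $[-h/2,h/2)$ into at most $h/\zeta+2$ intervals of length at most $\zeta$, such that the number of nodes along an axis is constant while the shift stays in one interval. Describe $f$ by the intervals containing the coordinates of $u$, the ordering, the root label, and the increments $t_z$.

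The first three items have at most $(h/\zeta+2)^j\,j^j\,(2r/\eta+2)$ values. Once they are fixed, the inequality $\sum_{t\in\mathbb Z}e^{-|t|/m}\le2m+1$ shows that the sum of $2^{-\Phi(t)}$ over all increment vectors is at most 1. So at most $2^T$ vectors have $\Phi(t)\le T$. This gives (3.1) for the number of descriptions.

A description determines all the labels, as well as the grid whose shift consists of the midpoints of the recorded intervals. Given $x$, take a node of this grid within $h/2$ of $x$, by a fixed rule. The corresponding true node $z$ is within $(h+\zeta)/2$ of $x$. Set $g(x)=\eta\ell(z)$ and $y=\pi(z)$.

Finally, $r/(r+h)\ge1/2$ gives $\beta\le2E[1/(B+1)]\le4/(j+1)$. The limit holds because $P(B=j)\to1$. □

### 3.3 Separated Sequences

A segment of length $r$ carries $2^q$ separated functions, obtained from $q$ binary choices. We show how to add one more function, a zigzag with $q+1$ extreme points.

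**Lemma 3.4** *(a) If $\theta\ge(q-1)/(2q-1)$, there is a separated sequence of $2^q+1$ functions on $[0,r]$, each 1-Lipschitz with values in $[0,s]$.*

*(b) Let $\theta\ge1/(q+1)$. Consider a lower segment $[0,r]\times\{y\}$ and an upper segment $[0,r]\times\{y'\}$ with $\|y-y'\|=\theta$. On their union there is a separated sequence of $2^q+1$ partially defined 1-Lipschitz functions, with values in $\{0,1\}$ on the lower segment and in $\{\theta,1+\theta\}$ on the upper one.*

**Proof:** Let $\alpha_i=1$ for even $i$ and $\alpha_i=0$ for odd $i$. For $v=(v_0,\dots,v_{q-1})\in\{0,1\}^q$, let $m=m(v)$ be the first index with $v_m\ne\alpha_m$, and put $m=q$ if there is none. Both $v_{m-1}$ and $v_m$ equal $1-\alpha_m$, whenever they are defined.

Order the strings lexicographically. Those before the alternating string have even $m$, and those after it have odd $m$. So all strings with even $m$ precede all strings with odd $m$. In each part we define functions $f_v$ in this order, and insert a function $g$ between the two groups.

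(a) The hypothesis is equivalent to $s+c\ge2$. Define $f_v$ and $g$ by linear interpolation of

$$f_v(is)=sv_i\quad(0\le i<q),\qquad g(ic)=\frac{s-c}2+c\alpha_i\quad(0\le i\le q).$$

The $f_v$ are separated at the first index where their strings differ. Since $(m-1)s\le mc\le ms$, we have $f_v(mc)=s(1-\alpha_m)$. Thus $f_v(mc)-g(mc)$ equals $-(s+c)/2$ for even $m$ and $(s+c)/2$ for odd $m$, as required.

(b) The hypothesis is equivalent to $c\ge1-\theta$. We name the points of each segment by their first coordinate. On the lower segment, set

$$f_v(i)=v_i\quad(i<m),\qquad f_v(i+\theta)=v_i\quad(i\ge m),$$

$$f_v=1-\alpha_m\quad\text{on }[m-1,m+\theta]\cap[0,r].$$

These assignments are consistent, and points with different values are at least 1 apart.

If $m$ is odd, also assign $1+\theta$ to the point $mc$ of the upper segment. We have $mc\in[m-1+\theta,m]$, while every zero of $f_v$ is at most $m-2$ or at least $m+1+\theta$. The new point is therefore at distance at least $1+\theta$ from the zeros, and at least $\theta$ from the ones. Hence $f_v$ is 1-Lipschitz.

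For $0\le i\le q$, let $g=1$ at the lower point $ic$ if $i$ is even, and $g=\theta$ at the upper point $ic$ if $i$ is odd. This function is 1-Lipschitz because $1-\theta\le c$.

Suppose that $v<v'$ first differ at index $i$. Either $i>m(v)=m(v')$, or $i=\min(m(v),m(v'))$. The two functions take the values $v_i=0$ and $v'_i=1$ at the lower point $i+\theta$ in the first case, and at the lower point $i$ in the second.

Finally, $g-f_v=1$ at the lower point $mc$ when $m$ is even, and $f_v-g=1$ at the upper point $mc$ when $m$ is odd. □

### 3.4 Sigmoidal Networks

Fix $A,\gamma>0$, and let $\sigma(z)=\tanh(\gamma z)$. Let $\mathcal N_k$ consist of the members of $\mathcal F_k$ of the form $\sum_{j=1}^la_j\sigma(b_j^Tx+t_j)$, with all weights in $[-A,A]$ and $l$ arbitrary. The next lemma is the usual density argument (see Pinkus [12]).

**Lemma 3.5** *The least number of closed uniform $\epsilon$-balls, with arbitrary centers, that cover $\mathcal N_k$ is $N_\infty(\epsilon,\mathcal F_k)$.*

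**Proof:** A finite union of closed balls is closed, so it suffices to show that $\mathcal N_k$ is dense in $\mathcal F_k$.

Since units can be repeated, the networks of all widths form a vector space. Its closure in $C^1([0,1]^d)$ contains the derivatives of $\sigma(b^Tx+t)$ with respect to $b$ at $b=0$, namely $x^\nu\sigma^{(|\nu|)}(t)$. No derivative of $\sigma$ vanishes identically on $[-A,A]$. Hence the closure contains all polynomials, and so all smooth functions.

Given $f\in\mathcal F_k$, extend it to $\mathbb R^d$ with the same bounds, mollify it, and multiply it by a constant slightly below 1. Any network close enough to the result in $C^1$ lies in $\mathcal F_k$ and is uniformly close to $f$. □

It is asked in [13] whether the infinite differentiability of these networks permits smaller covers. By Lemma 3.5 it does not, even in the constants, if only the range and the Lipschitz constant are controlled. Any gain must use further information, such as the width.

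## 4 Cover Sizes and Function Estimation

We first determine the leading term and the threshold.

**Theorem 4.1** *Write $H=q^d(1+R)$. Then $R\ge0$, and the following statements hold.*

*(a) If $\theta<1/(q+1)$, then*

$$R\le6d\,\ln(8q)\,\log_2\left(\frac{9q^3}{1-(q+1)\theta}\right)e^{-d/(12q)}.$$

*(b) If $\theta\ge1/(q+1)$ and $d\ge2$, then $R\ge\left(2^{q+1}q^2\sqrt d\right)^{-1}$.*

*(c) If $\theta\ge(q-1)/(2q-1)$, then $R\ge q^{-1}\log_2(1+2^{-q})$.*

**Proof:** Lemma 2.1 gives $R\ge0$. Part (a) follows from Lemmas 3.1 and 3.2, since $2r/\eta+2\le9q^3/\mu$.

For (b), let $Z=\{0,\dots,q-1\}^{d-1}$ and $|z|=\sum_iz_i$. For uniform $z\in Z$, the sum $|z|$ has standard deviation at most $q\sqrt{(d-1)/12}$. By Chebyshev's inequality, three quarters of its mass lies on at most $4q\sqrt{(d-1)/12}+1\le\frac32q\sqrt d$ integers. So some layer $\{z:|z|=t\}$ has size

$$\Lambda\ge\frac{q^{d-2}}{2\sqrt d}.$$

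Use the lower segment $[0,r]\times\{z\}$ whenever $|z|\le t$, and the upper segment $[0,r]\times\{z+(\theta,\dots,\theta)\}$ whenever $|z|\ge t$. To each $z$ attach a separated sequence:

- If $|z|<t$, use all $2^q$ assignments of values in $\{0,1\}$ to the points $0,\dots,q-1$ of its lower segment.
- If $|z|>t$, do the same on its upper segment, with values in $\{\theta,1+\theta\}$.
- If $|z|=t$, use the $2^q+1$ functions of Lemma 3.4(b).

We check the Lipschitz condition between different indices $z\ne z'$. Two lower segments, or two upper segments, are at least 1 apart, and their values differ by at most 1. If $z$ has a lower segment and $z'$ an upper one, then $|z'|\ge|z|$, so $z'_i\ge z_i+1$ for some $i$. These segments are at least $1+\theta$ apart, and their values differ by at most $1+\theta$. Lemma 2.1 now gives

$$H\ge q^d+\Lambda\log_2(1+2^{-q})\ge q^d+2^{-q}\Lambda.$$

For (c), place the sequence of Lemma 3.4(a) on each segment $[0,r]\times\{sz\}$, $z\in Z$. These segments are at least $s$ apart, and all values lie in $[0,s]$. Hence $H\ge q^{d-1}\log_2(2^q+1)$. □

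**Remark:** For $q=2$ the two thresholds coincide. Thus $H\sim2^d$ for $3k/8<\epsilon\le k/2$, whereas $H\ge2^{d-1}\log_25$ at $\epsilon=3k/8$. For $\theta=0$, the accuracy may also vary with the dimension: part (a) gives $R\to0$ as $d\to\infty$, uniformly over all $q$ with $24q\ln q\le d$.

We next consider arbitrary combinations of dimension and accuracy.

**Theorem 4.2** *(a) There is an absolute constant $C$ such that*

$$q^d\le H\le Cq^d\log_2\frac2{1-\theta}.$$

*If $d\le q$, the logarithm may be omitted.*

*(b) For every fixed $d$,*

$$\limsup_{\epsilon\to0}\,(2\epsilon/k)^dH\le e^{1/3}\log_2(11e)<7.$$

*(c) If $1\le j\le d$ and $1-\theta\le2^{-(q+1)^j}$, then $H\ge(1+1/q)^jq^d$. Hence, for each $q$, the ratio $H/q^d$ is unbounded over $d$ and $\theta$.*

**Proof:** Apply Lemma 3.3 with

$$j=d,\qquad h=\frac{3d}{3d+1},\qquad\eta=\frac h{4d},\qquad\zeta=\frac h{12d}.$$

Since $h+\eta+\zeta=1$, the family $\mathcal G$ is a cover of radius $1/2$. Also, $(r/h+1)^d\le e^{1/3}(r+1)^d$. As $r\to\infty$ we have $m\to5$, and the last two terms of (3.1) are $O_d(\log r)$. This proves (b).

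With the same parameters, $m\le17$ for every $r$. If $d\le q$, then $(r+1)^d\le(q+1)^d\le eq^d$, and the last two terms of (3.1) are $O(d\log2d+\log q)=O(q^d)$. This proves (a) for $d\le q$.

If $d>q$, we shift only the first $q$ coordinates. Apply Lemma 3.3 with

$$j=q,\qquad h=c,\qquad\eta=\zeta=\frac{1-\theta}{2q}.$$

Then $h+\eta+\zeta=1$, $m\le1+8/(1-\theta)$, and $(r/h+1)^q=(q+1)^q\le eq^q$. Therefore

$$\log_2|\mathcal G|=O\left(q^q\log\frac2{1-\theta}+q\log\frac q{1-\theta}\right)=O\left(q^q\log\frac2{1-\theta}\right).$$

For each of the $q^{d-q}$ cell centers $z$ in $[0,r]^{d-q}$, record the function $g\in\mathcal G$ associated with $f(\cdot,z)$. If $x'$ lies in the cell of $z$, then

$$|f(x,x')-g(x)|\le\max\left(\frac{h+\zeta}2,\frac c2\right)+\frac\eta2=\frac12.$$

This completes (a).

For (c), let $G=\{0,c,\dots,qc\}^j$. Order the maps $v:G\to\{0,1\}$ lexicographically, with ranks $0\le\nu(v)<2^{|G|}$, and put

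$$f_v=cv+(1-c)\nu(v).$$

Each $f_v$ is 1-Lipschitz. If $v<v'$, then $f_{v'}-f_v\ge c+(1-c)=1$ at the first point where the maps differ. By hypothesis, all values lie between 0 and $c+1/q\le s$. Place this sequence on each set $G\times\{sz\}$, $z\in\{0,\dots,q-1\}^{d-j}$. Lemma 2.1 gives $H\ge q^{d-j}(q+1)^j$. □

Finally, the standard Occam [4] and halving [7] arguments turn these covers into learning guarantees. In on-line prediction the leading constant is preserved.

**Theorem 4.3** *Let $f\in\mathcal F_k$ be unknown, for example a network in $\mathcal N_k$.*

*(a) Let $0<\alpha,\delta<1$, and fix a smallest $\epsilon$-cover of $\mathcal F_k$. Draw at least $(H\ln2+\ln(1/\delta))/\alpha$ iid points from any distribution $P_X$. With probability at least $1-\delta$, every center $g$ within $\epsilon$ of $f$ on the sample satisfies $P_X[|g-f|>\epsilon]\le\alpha$.*

*(b) Suppose that points are presented one at a time, and a deterministic learner predicts each value of $f$ before seeing it. Let $M^*$ be the least achievable worst-case number of errors exceeding $\epsilon$. Then $q^d\le M^*\le H$. In particular, $M^*\sim q^d$ as $d\to\infty$ if $\theta<1/(q+1)$.*

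**Proof:** (a) A center that violates the conclusion is within $\epsilon$ of $f$ at $n$ sample points with probability at most $e^{-\alpha n}$. Sum over the $2^H$ centers.

(b) Keep the centers that are within $\epsilon$ of all values seen so far, and predict a median of their values. Each error exceeding $\epsilon$ removes at least half of them, and at least one always remains. Hence $M^*\le H$.

For the lower bound, work in $\mathcal L_d$ and present the points of $\{0,\dots,q-1\}^d$. Suppose that 0 and the answers given so far span an interval $[u,v]$ of length less than 1. Any answer in $(v-1,u+1)$ preserves this property. This open interval has length greater than 1, so it contains an answer more than $1/2$ away from the prediction. The final assignment is 1-Lipschitz with values in $(-1,1)$, and it extends to a member of $\mathcal L_d$. □

**Remark:** Two questions are not settled here. For $q\ge3$ and $1/(q+1)\le\theta<(q-1)/(2q-1)$, we have shown that $R$ is not exponentially small, but we do not know whether it tends to zero. For fixed $d\ge2$ and $\epsilon\to0$, we have located $(2\epsilon/k)^dH$ only between 1 and 7.
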